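# A Universal Random Mask for Compressive Point Sampling in Regular Separable Dictionaries with Small Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $n$D data points, with $N$ entries and side lengths at most $b$, from randomly placed point samples. The data are $\tau$-sparse in a Kronecker product of $n$ square matrices. We assume that these factors are *regular*, meaning that certain minors are nonzero, and we assume nothing about the sizes of their entries. We prove that, with high probability, one random mask of $O(b^4n^2\tau)$ points determines every $\tau$-sparse signal in each regular separable dictionary, for all such dictionaries simultaneously. For bounded $b$ this is $O(\tau\log^2N)$. For random masks the order is optimal when all sides equal 2 and $N^\gamma\le\tau\le N^{1-\gamma}$. The same mask identifies almost every sparse signal within any countable ensemble of regular dictionaries, without knowledge of the dictionary and without any condition relating different dictionaries. The results concern uniqueness. They provide neither an efficient reconstruction algorithm nor stability under dense noise.

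CCS Concepts: • **Mathematics of computing → Coding theory**; • **Computing methodologies → Image compression**

Additional Key Words and Phrases: compressed sensing, dictionary ensembles, Kronecker products, uncertainty principle

## 1 INTRODUCTION

A light field video has spatial, angular, spectral and temporal dimensions, and recording all of its entries is expensive. Miandji, Hajisharif and Unger [2019] divide such data into small $n$D data points. Each point is sparse in one member of a learned ensemble of dictionaries, and each dictionary is a Kronecker product of $n$ small matrices. They propose to capture only $s$ random entries of each point. Their uniqueness theorem assumes a bound on mutual coherence, which forces $s=\Omega(\min\{\tau^2,N\})$ by the Welch bound. They suggest replacing coherence by another measure, such as restricted isometry.

Restricted isometry gives a sample count that is nearly linear in $\tau$ for unitary matrices with entries of modulus at most $\sqrt{\mu/N}$ [Candès and Tao 2006; Rudelson and Vershynin 2008; Haviv and Regev 2017]. For entries of equal modulus, Burstein, Iosevich and Krause [2026] reach $O(\tau\log\tau\log(N/\tau))$. This matches the Walsh–Hadamard lower bound of Błasiok et al. [2019].

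These bounds grow at least linearly with $\mu$, and $\mu$ is multiplicative under Kronecker products. A small bias in each factor therefore costs a power of $N$. For instance, the Kronecker powers of a plane rotation with $\cos^2\alpha=0.9$ have $\mu>N^{0.84}$. Without control of $\mu$, the standard argument combines an uncertainty principle with a union bound. It requires $O(\tau^2\log N)$ samples for one fixed dictionary.

In this paper we show that, for regular factors of bounded size, neither the factor $\mu$ nor the quadratic dependence on $\tau$ is needed for uniqueness. Moreover, the mask can be fixed before the dictionaries are trained.

The closest earlier argument is due to Haviv and Regev [2015], who relate it to the work of Kaufman, Lovett and Porat [2012]. They count Fourier-sparse *Boolean* functions of each Hamming weight and apply a union bound weight by weight. We follow that outline. Their count uses Parseval's identity, flat atoms and a discrete range, none of which is available here. We obtain ours from a compression scheme that decodes one slice at a time. The scheme borrows from recursive and successive cancellation decoding [Dumer 2004; Arıkan 2009] and from sparse interpolation [Zippel 1979].

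Our contributions are the following.

- **A counting form of the uncertainty principle (Theorem 1).** In a regular separable dictionary with bounded sides, the signals with $k$ coefficients and $r$ nonzero entries have at most $\exp(O(n^2kr/N))$ different supports.
- **A universal mask (Theorem 2).** With high probability, $O(b^4n^2\tau)$ random points preserve the relative Hamming weight of all $2\tau$-sparse signals in all regular separable dictionaries at once.
- **Uniqueness for ensembles (Theorem 3).** The same mask identifies almost every $\tau$-sparse signal within any countable ensemble of regular dictionaries. The number of dictionaries does not enter the bound.
- **Limits (Section 5).** The factor $n^2$ is necessary for sides equal to 2 at polynomial sparsity. Some polynomial dependence on $b$ is necessary, and "almost every" cannot be removed.

### Notations

Data points are vectorized and may be complex. The set of nonzero positions of $x$ is $\operatorname{supp}(x)$, its size is $\|x\|_0$, and $x_S$ is the restriction of $x$ to $S$. The side lengths satisfy $2\le m_j\le b$, and
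$$N_t=m_1\cdots m_t,\qquad \sigma_t=m_1+\dots+m_t,\qquad N=N_n,\qquad \sigma=\sigma_n\le bn .$$
We set $N_0=1$ and $\sigma_0=0$. The constants $C$, $C_0$ and those implied by $O(\cdot)$ in the proofs are absolute. Proofs are collected in the supplementary material at the end.

## 2 DATA POINTS AND DICTIONARIES

A separable dictionary is a matrix $U=U_1\otimes\dots\otimes U_n$ with $U_j\in\mathbb C^{m_j\times m_j}$. Its columns are the *atoms*. A signal is $\tau$-sparse in $U$ if it equals $Ux$ with $\|x\|_0\le\tau$.

**Definition 1.** *A square matrix is regular if every square submatrix formed from cyclically consecutive columns and arbitrary rows is nonsingular. A separable dictionary is regular if all its factors are.*

This can be checked with at most $m_j2^{m_j}$ determinants per factor. It holds for almost every orthogonal matrix. It also holds for every discrete Fourier matrix, by the Vandermonde determinant. An invertible $2\times2$ matrix is regular exactly when it has no zero entry. Orthogonality is not required.

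A regular $m\times m$ matrix $W$ has the following property.

**(P)** *If $z$ vanishes at $q$ cyclically consecutive indices and $\|Wz\|_0\le q$, then $z=0$.*

Indeed, $z$ is supported on $m-q$ consecutive columns, and $Wz$ vanishes on at least $m-q$ rows.

We need two lower bounds on supports. The first is the Donoho–Stark inequality [1989], extended by an induction like that of Meshulam [2006].

**Lemma 1.** *If $U$ is regular and $x\ne0$, then $\|x\|_0\|Ux\|_0\ge N$.*

**Lemma 2.** *Let $U$ be regular and $\|x\|_0=k\ge1$. Let $a$ be zero or a rank-one tensor without zero entries. If $y=Ux-a\ne0$, then $\|y\|_0\ge N/(bk)$.*

## 3 COMPRESSION

Consider a signal with $k$ nonzero coefficients and $r$ nonzero entries. Listing its coefficients takes $k$ numbers. We show that $O(\sigma kr/N)$ numbers and $O(\sigma^2kr/N)$ bits suffice. The scheme is recursive, and its subproblems have the following form.

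**Definition 2.** *An instance of level $t$ consists of a word $\theta\in\mathbb C^{N_t}$ and a set $F$ of erased positions. Put $U^{(t)}=U_1\otimes\dots\otimes U_t$, with $U^{(0)}=1$. For $x\in\mathbb C^{N_t}$, an error is a position outside $F$ where $U^{(t)}x$ and $\theta$ differ. If there are $e(x)$ errors, the load and the potential of $x$ are*
$$\ell(x)=|F|+(\sigma_t+2)\,e(x),\qquad \Phi(x)=\frac{\|x\|_0\,\ell(x)}{N_t}.$$
*We call $x$ light if $\Phi(x)\le1/4$, and heavy otherwise. A number $\kappa>0$ is a scale for $x$ if $\|x\|_0\le\kappa$ and at least one of the inequalities $2\kappa\ell(x)<N_t$ and $\kappa<2\|x\|_0$ holds.*

A light vector is determined by its instance and a scale, so it will cost nothing to encode.

**Lemma 3.** *If $x$ is light and $\kappa$ is a scale for $x$, then $x$ is the only vector satisfying*
$$\|x\|_0\le\kappa,\qquad 2\kappa\,\ell(x)<N_t. \tag{1}$$

### 3.1 Splitting an Instance

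Let $t\ge1$ and $m=m_t$. Write $x_1,\dots,x_m\in\mathbb C^{N_{t-1}}$ for the slices of $x$ along the last mode. Define
$$z_c=U^{(t-1)}x_c,\qquad z(h)=(z_1(h),\dots,z_m(h)).$$
The fiber of $y=U^{(t)}x$ at $h\in\{1,\dots,N_{t-1}\}$ is then
$$y(h,\cdot)=U_t\,z(h). \tag{2}$$
Let $f_h$ be the number of erased positions in this fiber.

Choose one of the $m$ cyclic orderings $c_1,\dots,c_m$ of the slices. We call it the *shift*. The child instance of slice $c_i$ has level $t-1$. It is built from $\theta$, $F$ and the earlier slices by the following rules, applied to each $h$.

1. If $i\le f_h$, then $h$ is erased.
2. Otherwise, let $\hat z(h)\in\mathbb C^m$ agree with $z(h)$ at $c_1,\dots,c_{f_h}$, and let $U_t\hat z(h)$ agree with $\theta(h,\cdot)$ at all unerased positions. By regularity, these conditions have exactly one solution.
   - If $\hat z(h)$ and $z(h)$ differ at some $c_j$ with $j<i$, then $h$ is erased.
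   - If not, then $h$ is unerased, and the child's word at $h$ is $\hat z_{c_i}(h)$.

The child's word is set to zero at erased positions. Thus a fiber makes predictions until one of them fails, and it is erased from then on. We write $\ell_c$ and $\Phi_c$ for the load and potential of $x_c$ in its child instance.

Given a scale $\kappa$ for $x$, let $J\ge0$ be the least integer with $2\kappa\ell(x)<2^JN_t$. For each $c$, let $j_c\ge0$ be the least integer with
$$\|x_c\|_0\le\kappa_c:=2^{\,j_c-J}\kappa/m. \tag{3}$$

**Lemma 4.**

*(a) Some shift satisfies $\sum_c\Phi_c\le\Phi(x)$.*

*(b) For every shift, $\kappa_c$ is a scale for $x_c$. Moreover, $\sum_cj_c\le m2^J$.*

*(c) If $x$ is light, then $J=0$. If $x$ is heavy, then $2^J\le8\Phi(x)$.*

### 3.2 Encoding

The encoder receives $x$, an instance and a scale. It first writes one bit stating whether $x$ is light.

- If $x$ is light, it writes nothing else.
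- If $x$ is heavy and $t=0$, it writes the complex number $x$.
- If $x$ is heavy and $t\ge1$, it chooses a shift as in Lemma 4(a). It writes the shift, $J$ and all $j_c$ in unary. It then encodes the slices in order, using their child instances and the scales (3).

### 3.3 Decoding

The decoder follows the same recursion. At a heavy node of level 0 it reads a number. At any other heavy node it reads the shift and scales, and builds each child instance from the slices already decoded. At a light node it runs the following procedure.

**Light**$(t,\theta,F,\kappa)$:

1. If $t=0$, take $\theta$ and $0$ as candidates.
2. If $t\ge1$, try every shift and every tuple of integers $j_c\ge0$ with $\sum_cj_c\le m$. In each trial, run **Light** on the children in order, with $\kappa_c=2^{j_c}\kappa/m$, and assemble the returned slices into a candidate.
3. Return the first candidate satisfying (1), or $0$ if there is none.

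A *step* is either a linear combination of earlier values or a test of whether a value is zero. We need a bound on the number of steps because the message contains complex numbers. One bit string can therefore lead to many supports.

**Lemma 5.** *Let $U$ be regular, $\|x\|_0=k\ge1$ and $\|Ux-\theta\|_0=r$. Start at level $n$ with $F=\emptyset$ and $\kappa=k$. The message contains at most $1+48\sigma^2kr/N$ bits and at most $8\sigma kr/N$ complex numbers. From $U$, $\theta$, $k$ and the message, the decoder recovers $x$. Whatever the outcomes of its tests, it takes $2^{O(\sigma)}$ steps.*

Counting the possible runs of the decoder gives our first theorem.

**Theorem 1.** *Let $1\le k,r\le N$.*

*(a) For a fixed regular dictionary $U$, the number of $r$-element sets of the form $\operatorname{supp}(Ux)$ with $\|x\|_0=k$ is at most*
$$\exp(C\sigma^2kr/N).$$

*(b) Let $U$ range over all regular dictionaries, and let $a$ range over all tensors of rank at most one. The number of $r$-element sets of the form $\operatorname{supp}(Ux-a)$ with $\|x\|_0=k$ is at most*
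$$\exp\Big(C\sigma^2kr/N+C\sigma\sum_jm_j^2\Big).$$

## 4 COMPRESSIVE POINT SAMPLING

Let the *mask* $S$ be a uniformly random set of $s$ positions. This is the spike ensemble of Miandji et al. [2019]. Regular dictionaries can be arbitrarily close to the identity, so no small mask preserves the Euclidean norms of all their atoms. A restricted isometry does hold in the Hamming metric.

**Theorem 2.** *Let $0<\varepsilon\le1/2$, $\tau\ge1$ and*
$$C_0\,\varepsilon^{-2}b^4n^2\tau\le s\le N. \tag{4}$$
*With probability at least $1-\exp(-\varepsilon^2s/(24b\tau))$, the inequalities*
$$(1-\varepsilon)\frac{\|y\|_0}{N}\le\frac{\|y_S\|_0}{s}\le(1+\varepsilon)\frac{\|y\|_0}{N} \tag{5}$$
*hold simultaneously for all $y=Ux-a$. Here $U$ is any regular separable dictionary, $\|x\|_0\le2\tau$, and $a$ is zero or any rank-one tensor without zero entries.*

*For one regular dictionary fixed in advance and $a=0$, the lower bound in (4) can be replaced by $C_0\varepsilon^{-2}\sigma^2\tau$, with failure probability at most $\exp(-\varepsilon^2s/(24\tau))$.*

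### 4.1 Uniqueness Analysis

For an ensemble, the receiver does not know which dictionary represents the signal. The rank-one term in Theorem 2 resolves this difficulty, since it lets us compare one atom of a dictionary with all sparse signals of another.

**Theorem 3.** *Let $S$ satisfy the simultaneous conclusion (5) with $\varepsilon=1/2$.*

*(a) In every regular separable dictionary, two distinct $\tau$-sparse signals differ on at least $s/(4\tau)$ samples. Hence a $\tau$-sparse signal in a known regular dictionary is determined by its samples, even if fewer than $s/(8\tau)$ of them are corrupted arbitrarily.*

*(b) Let $\Psi$ be any finite or countable ensemble of regular separable dictionaries. Let $A\in\Psi$, and let $T$ be a set of at most $\tau$ atom indices. For Lebesgue-almost every real or complex $x$ supported on $T$, the signal $Ax$ is the only signal that is $\tau$-sparse in some member of $\Psi$ and has the samples $(Ax)_S$.*

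The ensemble may be chosen after the mask, and its members may share atoms or be nearly equal. Part (b) validates the rule of Miandji et al. [2019], which solves the $\ell_0$ problem in every dictionary and keeps the sparsest solution. With exact samples, this rule returns the true signal for almost every coefficient vector on every support.

## 5 PARAMETER ANALYSIS

We now examine which features of these theorems are necessary.

**The order $n$.** The Walsh–Hadamard dictionary is regular, with $b=2$ and $N=2^n$. Błasiok et al. [2019, Theorem 3.1] prove the following for powers of two $\tau$ with $\min\{\tau,N/\tau\}\ge n^{12}$. If entries are sampled independently, with expected number at most $c\,\tau\log\tau\log(N/\tau)$ for a small constant $c>0$, then with probability $1-o(1)$ some nonzero $\tau$-sparse signal vanishes on the sample.

By monotonicity, random masks of fixed size also need $\Omega_\gamma(n^2\tau)$ points when $N^\gamma\le\tau\le N^{1-\gamma}$. In this range, serving all regular dictionaries costs only a constant factor more than serving this one flat dictionary.

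Theorem 1(a) is also tight there at $k=r=\sqrt N$, for even $n$. The indicators of the $n/2$-dimensional subspaces of $\mathbb F_2^n$ give at least $2^{n^2/4}$ supports.

**The side length $b$.** We have not optimized the exponent in (4), but a positive power of $b$ is unavoidable.

**Proposition 1.** *Let $n=2$, $m_1=m_2=b$ and $s\le\sqrt b/2$. With probability at least $3/4$, some regular unitary separable dictionary has two distinct atoms that agree on $S$.*

**The exceptional signals.** Theorem 3(b) fails if "almost every" is replaced by "every". The following example is in the spirit of the non-rigidity of Kronecker powers [Alman and Williams 2017].

**Proposition 2.** *For $N=2^n$ there are two regular orthonormal separable dictionaries $A,B$ and vectors $x,x'$, each with at most $2N^{0.82}$ nonzero entries, such that $Ax-Bx'$ has exactly one nonzero entry. A random mask distinguishes these two signals with probability only $s/N$.*

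## 6 CONCLUSIONS AND FUTURE WORK

For regular separable dictionaries with bounded sides, point sampling is exact with $O(\tau\log^2N)$ samples, however coherent the dictionary is. One random mask serves all such dictionaries, and almost every signal in every countable ensemble of them.

The bounds are asymptotic and are not numerical guarantees for present-day patch sizes. The decoder of Section 3 is a counting device and does not reconstruct signals from point samples. It remains open whether an efficient reconstruction algorithm attains the same sample count. It is also open whether $n^2$ can be replaced by $n\log\tau$ for small $\tau$, and what the correct power of $b$ is.

## SUPPLEMENTARY MATERIAL: PROOFS

### A.1 Proof of Lemma 1

We use induction on the order, which is trivial at order zero. Use the notation of (2) with $t=n$, and let $r=\|y\|_0$. Let $w$ be the smallest number of nonzero entries in a nonzero fiber of $y$, attained at $h$.

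By (P), each of the $m$ cyclic windows of length $w$ contains a nonzero entry of $z(h)$. Hence $\|z(h)\|_0\ge m/w$, and at least $m/w$ slices $x_c$ are nonzero.

At most $r/w$ fibers of $y$ are nonzero, so $\|z_c\|_0\le r/w$ for every $c$. By induction, each nonzero slice has at least $wN_{n-1}/r$ nonzero entries. Multiplying the two bounds gives $\|x\|_0\ge N/r$. ∎

### A.2 Proof of Lemma 2

The case $a=0$ follows from Lemma 1. Let $a=a_1\otimes\dots\otimes a_n$ and $r=\|y\|_0$, and suppose that $kr<N/b$.

Contract $y$ along mode $j$ with any linear functional that annihilates $a_j$. The result has at most $r$ nonzero entries. It is also $k$-sparse in the dictionary obtained by deleting $U_j$. Since $kr<N/m_j$, Lemma 1 shows that it is zero.

Thus every mode-$j$ fiber of $y$ is a multiple of $a_j$. This holds for all $j$, so $y$ is a multiple of $a$. As $y\ne0$, we get $r=N$, a contradiction. ∎

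### A.3 Proof of Lemma 3

The second inequality of (1) is trivial if $\ell(x)=0$. If $\ell(x)>0$ and $\kappa<2\|x\|_0$, then $2\kappa\ell(x)<4\Phi(x)N_t\le N_t$. In the remaining case it is part of the definition of a scale. So $x$ satisfies (1).

If $x'$ also satisfies (1), then $\|x-x'\|_0\le2\kappa$ and
$$\|U^{(t)}(x-x')\|_0\le|F|+e(x)+e(x')\le\max\{\ell(x),\ell(x')\}<\frac{N_t}{2\kappa}.$$
Lemma 1 gives $x=x'$. ∎

### A.4 Proof of Lemma 4

Let $e_h$ be the number of errors in fiber $h$. A fully erased fiber has $e_h=0$ and is erased in all $f_h=m$ children. For any other fiber put $d=z(h)-\hat z(h)$.

The vector $d$ vanishes at $c_1,\dots,c_{f_h}$. The vector $U_td$ is supported on the erased and erroneous positions, and it is nonzero at the erroneous ones. There are two cases.

- If $e_h=0$, then $d=0$ by (P). So $h$ is erased in exactly $f_h$ children and is an error in none.
- If $e_h\ge1$, then $d\ne0$. By (P), the first $i$ with $d_{c_i}\ne0$ satisfies $f_h<i\le f_h+e_h$. The position $h$ is an error in this child and in no other.

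Fix a slice $c$ and choose the shift uniformly at random. The place of $c$ in the ordering is then uniform. In both cases,
$$\Pr(h\text{ is erased in child }c)\le\frac{f_h}{m}+e_h,\qquad \Pr(h\text{ is an error in child }c)\le\frac{e_h}{m}.$$
Summing over $h$ and using $\sigma_t=\sigma_{t-1}+m$ gives
$$\mathbb E\,\ell_c\le\frac{|F|+m\,e(x)+(\sigma_{t-1}+2)\,e(x)}{m}=\frac{\ell(x)}{m}. \tag{6}$$

(a) By (6),
$$\mathbb E\sum_c\Phi_c\le\sum_c\frac{\|x_c\|_0\,\ell(x)}{mN_{t-1}}=\Phi(x),$$
so some shift achieves this bound.

(b) There are only $m$ shifts, so (6) implies $\ell_c\le\ell(x)$ for each of them. If $j_c=0$, then
$$2\kappa_c\ell_c\le\frac{2\kappa\ell(x)}{m2^J}<N_{t-1}.$$
If $j_c\ge1$, minimality gives $\kappa_c<2\|x_c\|_0$. In either case $\kappa_c$ is a scale.

For $j_c\ge1$ we also have $j_c\le2^{j_c-1}<m2^J\|x_c\|_0/\kappa$. Summing over $c$ and using $\|x\|_0\le\kappa$ gives $\sum_cj_c\le m2^J$.

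(c) For light $x$, Lemma 3 gives $J=0$. Let $x$ be heavy. If $J=0$, then $2^J=1<8\Phi(x)$. If $J\ge1$, then $2\kappa\ell(x)\ge2^{J-1}N_t\ge N_t$, and the definition of a scale forces $\kappa<2\|x\|_0$. Therefore $2^{J-1}N_t<4\Phi(x)N_t$. ∎

### A.5 Proof of Lemma 5

*Correctness.* We show by induction on $t$ that **Light** returns $x$ whenever $x$ is light and $\kappa$ is a scale for it. By Lemma 3, it suffices to show that $x$ is among the candidates.

At level 0, a nonzero light $x$ has load zero, because the load is an integer. Hence $x=\theta$.

At level $t\ge1$, take the shift from Lemma 4(a) and the integers $j_c$ from (3). We have $J=0$ and $\sum_cj_c\le m$, so this trial occurs. Each slice is light and has scale $\kappa_c$. By induction the slices are recovered in order, and each next child instance is built correctly. So $x$ is a candidate.

The root scale $\kappa=k$ is valid. At heavy nodes the message supplies the encoder's choices, so the full decoder recovers $x$.

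*Length.* The root potential is $\Phi_*=(\sigma+2)kr/N\le2\sigma kr/N$. By Lemma 4(a), the potentials of the encoded nodes on any one level sum to at most $\Phi_*$. There are therefore at most $4\Phi_*$ heavy nodes at level 0, which bounds the number of complex numbers.

Consider a heavy node of level $t\ge1$ with potential $\Phi>1/4$. Charge it for its shift, for $J$, for the $j_c$, and for the first bit of each child. By Lemma 4, these take at most
$$m+2^J+(m2^J+m)+m\le12m\Phi+8(m+1)\Phi\le24m\Phi$$
bits. Summing over the levels and adding the first bit of the root gives at most $1+24\sigma\Phi_*$ bits.

*Steps.* Let $D_t$ bound the number of steps of **Light** at level $t$. There are at most $m\binom{2m}{m}\le m4^m$ trials. Each makes $m$ recursive calls and $O(N_t)$ further steps. Thus
$$D_t\le m4^m\big(mD_{t-1}+O(N_t)\big),$$
and $D_t=O(32^{\sigma_t})$ by induction. The full decoder visits at most $2N\le2^{\sigma+1}$ nodes, and spends at most $D_n+O(N)$ steps at each. ∎

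### A.6 Proof of Theorem 1

We use a standard bound on zero patterns [Heintz 1983; Rónyai et al. 2001], adapted to decision trees.

**Lemma 6.** *Consider a decision tree of depth at most $D$ whose nodes test the vanishing of polynomials of degree at most $\delta$ on $\mathbb C^V$. At most $(1+D\delta)^V$ of its leaves are reached.*

*Proof.* We show that the points of an irreducible variety $X$ of dimension $v$ and degree $g$ reach at most $g(1+D\delta)^v$ leaves. This is clear for $v=0$.

For $v\ge1$, follow the path that answers "zero" exactly when the tested polynomial vanishes identically on $X$. A point that leaves this path lies in the zero set of one of at most $D$ polynomials that do not vanish identically on $X$. By Bézout's inequality, the irreducible components of these sections have dimension $v-1$ and total degree at most $D\delta g$. By induction, the number of leaves reached is at most
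$$1+D\delta g(1+D\delta)^{v-1}\le g(1+D\delta)^v.$$
Take $X=\mathbb C^V$. ∎

We prove (b) first. Apply Lemma 5 with $\theta=a=a_1\otimes\dots\otimes a_n$. Let the decoder finish by testing each entry of $Ux-a$ for zero. The bit string and the outcomes of the tests then determine $\operatorname{supp}(Ux-a)$.

There are at most $2^{2+48\sigma^2kr/N}$ bit strings. Fix one that occurs. Regard the entries of the $U_j$, the entries of the $a_j$ and the complex numbers in the message as variables. Their number is
$$V\le2\sum_jm_j^2+8\sigma kr/N.$$

Let $\Delta$ be the product of all the minors in Definition 1, over all factors. It is nonzero at regular dictionaries, and
$$\deg\Delta\le\sum_jm_j^22^{m_j}=2^{O(\sigma)}.$$
The decoder's linear combinations come from multiplying by some $U^{(t)}$, from subtraction, or from solving for $\hat z(h)$. By Cramer's rule, all their coefficients have the form $P/\Delta$, where $P$ is a polynomial of degree $2^{O(\sigma)}$.

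Fix a sequence of test outcomes. After $i$ steps, each computed value is a polynomial of degree at most $(i+1)2^{O(\sigma)}$ divided by $\Delta^i$. There are $2^{O(\sigma)}$ steps in total. On regular dictionaries, the decoder is therefore a decision tree as in Lemma 6, with $D,\delta\le2^{O(\sigma)}$.

It reaches at most $2^{O(\sigma V)}$ leaves. Multiplying by the number of bit strings proves (b).

For (a), Lemma 1 lets us assume $kr\ge N$. Now $U$ is fixed and $a=0$, so the only variables are the at most $8\sigma kr/N$ numbers in the message. The same count gives $\exp(O(\sigma^2kr/N))$. ∎

### A.7 Proof of Theorem 2

If $x=0$, then $y$ is zero or has full support, and (5) is trivial. It is also trivial whenever $y=0$. Otherwise let $k=\|x\|_0\le2\tau$ and $r=\|y\|_0$. Lemma 2 gives $r\ge N/(2b\tau)$.

We have $\sigma\le bn$ and $\sum_jm_j^2\le b^2n$. By Theorem 1(b), the logarithm of the number of possible supports with these values of $k$ and $r$ is at most
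$$C\Big(\frac{2b^2n^2\tau r}{N}+b^3n^2\Big)\le\frac{4Cb^4n^2\tau r}{N}\le\frac{\varepsilon^2sr}{6N},$$
provided $C_0\ge24C$.

For a fixed support, (5) fails with probability at most $2\exp(-\varepsilon^2sr/(3N))$. This is the Chernoff bound, which also holds for sampling without replacement [Hoeffding 1963]. A union bound over the supports and over the at most $N^2$ pairs $(k,r)$ gives failure probability at most
$$2N^2\exp\Big(-\frac{\varepsilon^2s}{12b\tau}\Big).$$
Since $\log(2N^2)\le3bn$, condition (4) with $C_0\ge72$ reduces this to the stated bound.

For a fixed dictionary, use Lemma 1 and Theorem 1(a) instead. Then $r\ge N/(2\tau)$, and the logarithm of the number of supports is at most $2C\sigma^2\tau r/N\le\varepsilon^2sr/(6N)$. The same union bound applies, with $\log(2N^2)\le3\sigma$. ∎

### A.8 Proof of Theorem 3

(a) The difference of the two signals is nonzero and $2\tau$-sparse. By Lemma 1 it has at least $N/(2\tau)$ nonzero entries. By (5), at least $s/(4\tau)$ of them lie in $S$.

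(b) Fix $B\in\Psi$ and a set of at most $\tau$ atoms of $B$, with span $L$. Consider the linear space
$$E=\{x\in\mathbb C^T:\ (Ax)_S=g_S\text{ for some }g\in L\}.$$
If $E$ is a proper subspace, it has measure zero in $\mathbb C^T$. Its intersection with $\mathbb R^T$ is then a proper real subspace and also has measure zero. We discard these coefficient vectors.

Suppose instead that $E=\mathbb C^T$. Each atom $a$ of $A$ indexed by $T$ agrees on $S$ with some $g\in L$. This atom has rank one. It has no zero entries, because the entries of a regular factor are among its nonzero minors. Applying (5) to $g-a$ gives $g=a$.

It follows that $Ax\in L$ for every $x$ supported on $T$. By (a), applied to $B$, no other element of $L$ has the same samples.

There are countably many choices of $B$ and $L$, so the union of the discarded sets has measure zero. ∎

### A.9 Proofs of Propositions 1 and 2

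*Proposition 1.* The probability that two samples share a row or a column is at most $\binom s2\cdot\frac{2}{b+1}\le\frac14$. Suppose that no two do, and index rows and columns by $0,\dots,b-1$. Choose a permutation $\pi$ with $\pi(j)=i$ for every sample $(i,j)$.

With $\omega=e^{2\pi\sqrt{-1}/b}$, set $U_1(i,c)=\omega^{ic}/\sqrt b$ and $U_2(j,c)=\omega^{\pi(j)c}/\sqrt b$. Both matrices are unitary and regular. The atoms indexed by $(1,0)$ and $(0,1)$ have entries $\omega^i/b$ and $\omega^{\pi(j)}/b$. They are distinct and agree on $S$. ∎

*Proposition 2.* Let $A$ and $B$ be the $n$th Kronecker powers of the plane rotations through $\pi/6$ and $\pi/3$. Both are regular, and the four columns of the two rotations are pairwise nonparallel.

Put $q=\lfloor n/4\rfloor$. For each of these columns $v$, let $v^\perp$ be the other column of the same rotation. Let $L_v$ be the span of the symmetrizations of
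$$v^{\otimes(n-i)}\otimes(v^\perp)^{\otimes i},\qquad 0\le i\le q.$$

If a symmetric tensor $Y$ is orthogonal to $L_v$, then the binary form $u\mapsto\langle Y,u^{\otimes n}\rangle$ vanishes to order at least $q+1$ at $v$. This form has degree $n<4(q+1)$. So a symmetric tensor orthogonal to all four spaces is zero, and the four spaces span all symmetric tensors. In particular, their sum contains the tensor $(1,0)^{\otimes n}$, which has one nonzero entry.

Each element of $L_v$ uses at most
$$\sum_{i\le q}\binom ni\le2^{H(1/4)n}\le N^{0.82}$$
atoms of the corresponding dictionary, where $H$ is the binary entropy. Grouping the four terms by dictionary gives $x$ and $x'$. ∎
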